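\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheoremstyle{break}{}{}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\hx}{\hat{x}}
\newcommand{\lth}{\underline{\theta}}
\newcommand{\uth}{\bar{\theta}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Benefiting from Inattention: Delegation with Shannon Information Costs}
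\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal chooses a delegation set for a biased agent, who can then acquire
any signal about a bounded state at a cost proportional to mutual information.
We solve the principal's problem asymptotically as this cost vanishes, under
smoothness and the standard conditions that make a cap optimal for an informed
agent. If the agent is strictly biased upward in the lowest state, the solution
consists of a low point, a gap whose width scales with the cube root of the
cost, and a capped interval. A small information cost can benefit the
principal. With constant bias, it does so if the prior density at the lowest
state is more than three times the density where the cap begins to bind, and
the factor three is sharp. Separately, with quadratic losses and any positive
cost, for generic priors under which delegation is valuable, the principal
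strictly prefers some biased agent to an unbiased one.
\end{abstract}

\newpage
\section{Introduction}

Organizations often control a biased agent with a ceiling. A manager may spend
up to a budget, and a regulated firm may charge up to a price cap. The theory
of delegation \citep{Holmstrom} explains this practice when the agent knows
the state. If he must learn the state, then the delegation set also shapes what
he learns.

\citet{BallGao} study this problem for an agent who learns either everything or
nothing and who chooses only the probability of success. They reach three
conclusions. The optimal set excludes the agent's ex ante favorite decision.
Cheaper information is always better for the principal. And for some cost
functions, a slightly biased agent is better than an unbiased one. They leave
open what happens if the agent chooses \emph{what} to learn as well as how
much.

We take up this question. We keep their decision setting, with slightly more
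smoothness. Thus the state is bounded, the prior need not be uniform, losses
need not be quadratic, and the agent's bias need not be constant. We also keep
their conditions under which an informed agent should face a cap. The agent is
rationally inattentive: he can acquire any signal, at a cost equal to $\la$
times its mutual information with the state.

Theorem~\ref{thm:structure} characterizes optimal delegation as $\la \to 0$.
Suppose that the agent is strictly biased upward in the lowest state. Then the
optimal set is approximately a \emph{low point}, followed by a gap, followed by
an interval that ends at the classical cap. The width of the gap is asymptotic
to an explicit multiple of $\la^{1/3}$. The purpose of this gap is to direct
the agent's mistakes; its effect on how much he learns is negligible. An
inattentive agent errs toward the decisions that he takes often. The cap is one
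such decision, and it draws him upward. The top edge of the gap is another, and
it draws him downward.

Theorem~\ref{thm:value} computes the principal's value up to $o(\la)$. The two
attractions enter at order $\la\log(1/\la)$, whereas the noise in the agent's
decisions costs only order $\la$. The balance between the attractions therefore
determines whether inattention helps or hurts. With constant bias,
Theorem~\ref{thm:inattention} says that the principal strictly prefers a
slightly inattentive agent to a perfectly informed one if the density at the
lowest state exceeds three times the density at the state where the cap begins
to bind. If the inequality is reversed, so is her preference. If she is
confined to intervals, then slight inattention always hurts.

Finally, we turn to the agent's bias. Theorem~\ref{thm:bias} assumes quadratic
losses, but it holds at every $\la>0$. For an open and dense set of the priors
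under which delegation is valuable, the principal strictly prefers a small
constant bias, in a suitable direction, to no bias. So the benefit from bias
extends to flexible learning, while the other two conclusions of Ball and Gao
change: the gap moves to the bottom of the set, and costlier information can be
better.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:problems}
states each player's problem. Section~\ref{sec:optimal} solves for optimal
delegation. Section~\ref{sec:agent} compares agents, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the
proofs.

\subsection{Related literature}

With an informed agent, conditions for interval delegation are given by
\citet{MelumadShibano}, \citet{AlonsoMatouschek}, and \citet{AmadorBagwell}.
Our decision setting is that of \citet{KrahmerKovac}, as normalized by
\citet{BallGao}. Those two papers, following \citet{KovacMylovanov}, write the
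principal's payoff as a weighted sum of the agent's payoffs across states. Our
Lemma~\ref{lem:rep} extends this representation to an inattentive agent.

Gaps appear in \citet{Szalay}, where the agent is unbiased and chooses his
probability of learning the state, and in \citet{Semenov}, where he is biased
and this probability is fixed. \citet{BallGao}, the closest paper, combine bias
with effort. In all three models the gap surrounds the decision that an
uninformed agent would like to take. Our gap lies at the bottom of the
delegation set, and it influences types outside it.

The cost function comes from \citet{Sims}. The solution of the agent's problem,
including his tilt toward frequent decisions, is known
\citep{Csiszar,MatejkaMcKay,CaplinDeanLeahy}; see \citet{Engh} for general
choice sets. \citet{Jung} show that he often uses only finitely many decisions.
Principals facing such an agent use transfers in \citet{LindbeckWeibull} and
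withhold information in \citet{Lipnowski}. Our estimate of the agent's loss is
a weighted version of the Shannon lower bound, whose tightness at low
distortion is classical \citep{LinderZamir}. To bound his information over all
relevant delegation sets, we use an inequality of \citet{Efroimovich}.

That a principal may prefer an imperfectly informed agent is shown by
\citet{Ivanov}, who lets her design the agent's signal, and by \citet{Xu}, who
compares exogenous signals. Here the agent chooses the signal, and the
principal's only instrument is the delegation set. \citet{CheKartik} show that
differences of opinion can motivate learning. \citet{Ilinov} find benefits from
misaligned beliefs or preferences under Shannon costs, with finitely many
actions. Theorem~\ref{thm:bias} differs in that the principal tailors a subset
of the real line to whichever agent she hires.

\section{Model}\label{sec:model}

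\subsection{Delegation and learning}

A principal (she) delegates a decision $y\in\R$ to an agent (he). The state
$\theta$ has a strictly positive, continuously differentiable density $f$ on
$[\lth,\uth]$. Neither player observes it.

The principal commits to a nonempty compact set $D\subset\R$. The agent then
privately acquires a signal and takes a decision in $D$. Every signal is
available. Its cost is $\la>0$ times its mutual information with the state, in
nats. The agent bears this cost, and there are no transfers. We write $\la=0$
for the classical model, in which the agent observes the state.

\subsection{Preferences}

The players' utilities from the decision are
\[
u_P(y,\theta)=\theta y+a(y),\qquad u_A(y,\theta)=(\theta+b(\theta))y+a(y).
\]
The functions $a$ and $b$ are twice continuously differentiable, with $a''<0$
and $b'>-1$. The range of $-a'$ contains $\theta$ and $\theta+b(\theta)$ for
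every state $\theta$, so favorite decisions exist. Losses are \emph{quadratic}
if $a(y)=-y^2/2$.

Let $B=b/(1+b')$. Except in Theorem~\ref{thm:bias}, we impose the following
conditions from \citet{BallGao}.\footnote{They also assume $\E[b(\theta)]>0$,
which we do not need.}
\begin{enumerate}[label=A\arabic*.]
\item $f(\theta)+(B(\theta)f(\theta))'>0$ for all $\theta$.
\item $b(\lth)\ge0$ and $b(\uth)>0$.
\item $\lth+b(\lth)<\E[\theta]$.
\end{enumerate}
Our running example is the uniform--quadratic--constant (UQC) setting: $\theta$
is uniform on $[0,1]$, losses are quadratic, and $b(\theta)=\beta\in(0,1/2)$.

It is convenient to work with the agent's \emph{type} $X=\theta+b(\theta)$,
which he does not observe. Denote its support by $[x_0,x_1]$, its density by
$g$, and its distribution function by $G$. For $x=\theta+b(\theta)$, define
\[
w(x)=b(\theta)g(x)=B(\theta)f(\theta),\qquad \rho(x)=g(x)+w'(x).
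\]
Thus $w$ is the bias weighted by the density, and A1 says that $\rho>0$.

Type $x$ has utility $u(y,x)=xy+a(y)$. Let $y_A(x)$ be his favorite decision,
and let $k(x)=y_A'(x)>0$. The inverse of $y_A$ is $\tau=-a'$. The loss of type
$x$ from decision $y$ is
\begin{equation}\label{eq:d}
d(y,x)=u(y_A(x),x)-u(y,x)=\int_{\tau(y)}^{x}(x-t)k(t)\de t.
\end{equation}
We write $g_0,w_0,\rho_0,k_0$ for the values of $g,w,\rho,k$ at $x_0$.

\section{The players' problems}\label{sec:problems}

\subsection{Agent's problem}

The agent gains nothing from information that he does not use, so we identify
his signal with his decision $Y$. Given $D$, he chooses conditional
distributions $\pi(\cdot\mid x)$ on $D$ to minimize $\E[d(Y,X)]+\la I$, where
$I=I(X;Y)$ is mutual information. For a distribution $q$ on $D$, let
\[
Z_q(x)=\int e^{-d(y,x)/\la}\,q(\mathrm{d}y),\qquad
R_q(y)=\int_{x_0}^{x_1}\frac{e^{-d(y,x)/\la}}{Z_q(x)}\,g(x)\de x.
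\]
The next lemma is the usual logit characterization. In our setting the solution
is unique, so no tie-breaking rule is needed.

\begin{lem}[Agent's behavior]\label{lem:agent}
Exactly one distribution $q$ on $D$ satisfies $R_q\le1$ on $D$. The agent's
unique optimal rule is
\begin{equation}\label{eq:logit}
\pi(\mathrm{d}y\mid x)=\frac{e^{-d(y,x)/\la}}{Z_q(x)}\,q(\mathrm{d}y).
\end{equation}
Moreover, $R_q=1$ on $\supp q$, and $q$ is the distribution of $Y$.
\end{lem}

We write $Z$ and $R$ for the functions associated with this $q$. Define the
agent's \emph{net loss} and \emph{mean decision} by
\[
\psi(x)=-\la\log Z(x)\ge0,\qquad \bar y(x)=\E[Y\mid X=x].
\]
The rule \eqref{eq:logit} has monotone likelihood ratios, so $\pi(\cdot\mid x)$
increases with $x$ in the sense of first-order stochastic dominance. For
$\la=0$, the net loss is $\psi_D(x)=\min_{y\in D}d(y,x)$, and $\bar y(x)$ is a
minimizer.

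\subsection{Principal's problem}

Let $U_\la(D)=\E[u_P(Y,\theta)]$ be the principal's payoff from $D$. Her value
is
\[
V(\la)=\sup_D U_\la(D).
\]
Let $V^{\mathrm{int}}(\la)$ be the supremum over intervals, and let
$V_\varnothing=\max_y\E[u_P(y,\theta)]$ be her payoff from deciding alone. Call
$D$ \emph{minimal} if $D=\supp q$. Removing decisions outside $\supp q$ leaves
the agent's behavior unchanged.

\begin{lem}[Existence]\label{lem:exist}
For each $\la>0$, some minimal delegation set is optimal. There is a compact
interval $\YY$, independent of $\la$, such that $\supp q\subset\YY$ whenever
$U_\la(D)\ge V_\varnothing-1$.
\end{lem}

\section{Optimal delegation}\label{sec:optimal}

\subsection{Informed-agent benchmark}

Define
\[
M(x)=\E[(x-\theta)\mathbf 1\{X\ge x\}]=\int_x^{x_1}[w(t)-(t-x)g(t)]\de t.
\]
Then $M'=1-G-w$ and $M''=-\rho<0$. By A2 and A3, we have $M(x_0)<0=M(x_1)$ and
$M'(x_1)<0$. So $M$ has a unique zero $\hx$ in $(x_0,x_1)$, and $M>0$ on
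$(\hx,x_1)$. Let $\hat\theta$ be the corresponding state, and set
\[
p=1-G(\hx),\qquad \hat w=w(\hx),\qquad \gamma=M'(\hx)=p-\hat w>0.
\]
Since $\hx=\E[\theta\mid\theta\ge\hat\theta]>\hat\theta$, we also have
$\hat w>0$. For an informed agent, the interval
\[
D_0=[y_A(x_0),y_A(\hx)]
\]
is optimal \citep{KrahmerKovac}. Its cap binds with probability $p$. We measure
all payoffs against this benchmark.

\begin{lem}[Utility representation]\label{lem:rep}
For every $\la\ge0$ and every delegation set $D$,
\begin{equation}\label{eq:rep}
U_\la(D)=V(0)+\la I-w_0\psi(x_0)-\int_{x_0}^{\hx}\rho\psi\de x
-\gamma\psi(\hx)-\int_{\hx}^{x_1}M\de\bar y,
\end{equation}
where the term $\la I$ is omitted if $\la=0$.
\end{lem}

Each of the four subtracted terms is nonnegative. The term $\la I$ is added
back because the net loss includes a learning cost that the principal does not
pay. Note that the lowest type has a weight of its own, $w_0$. His net loss is
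small only if decisions near his favorite are \emph{taken often}; it is not
enough that they are available.

\subsection{Structure of optimal delegation}

For small $\la$, define
\begin{equation}\label{eq:Dstar}
\e=\Big(\frac{\la w_0}{\rho_0k_0}\Big)^{1/3},\qquad
D_\la^*=\{y_A(x_0)\}\cup[y_A(x_0+2\e),\,y_A(\hx)].
\end{equation}
We call $y_A(x_0)$ the \emph{low point} and $y_A(x_0+2\e)$ the \emph{floor}. If
$b(\lth)=0$, then $D^*_\la=D_0$. All limits below are taken as $\la\to0$, with
the decision setting fixed.

\begin{thm}[Optimal delegation---low point, floor, and cap]\label{thm:structure}
We have $U_\la(D_\la^*)=V(\la)-o(\la)$. Conversely, suppose $b(\lth)>0$, and let
$D_\la$ be minimal sets with $U_\la(D_\la)=V(\la)-o(\la)$; for example, minimal
optimal sets. Then there are decisions $y_c\in D_\la$ such that the following
hold.
\begin{enumerate}
\item $y_c=y_A(\hx)+o(\la^{1/2})$. The agent takes $y_c$ with probability
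$p+o(1)$, and he takes a higher decision with probability $o(1)$.
\item The Hausdorff distance between $D_\la\cap(-\infty,y_c]$ and $D_\la^*$ is
$o(\la^{1/3})$. In particular, $D_\la$ has a gap of width $(2+o(1))k_0\e$ next
to $y_A(x_0)$.
\item The agent takes a decision below this gap with probability
$(1+o(1))g_0\e$.
\end{enumerate}
\end{thm}

In the UQC setting,
\[
D_\la^*=\{\beta\}\cup[\beta+2(\beta\la)^{1/3},\,1-\beta].
\]
The theorem allows minimal sets to have many smaller gaps. It must, since with
quadratic losses the agent uses only finitely many decisions from any set.

Could the principal use other gaps to encourage learning, as she does in
\citet{Szalay} and \citet{BallGao}? The next lemma says that she cannot. Let
\[
\ell(x)=\tfrac12\log\frac{k(x)}{2\pi\la}-\log g(x),\qquad
I^*=\int_{x_0}^{\hx}g\,(\ell-\tfrac12)\de x-p\log p.
\]

\begin{lem}[Information bound]\label{lem:info}
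If $U_\la(D_\la)\ge V(0)-O(\la\log(1/\la))$, then the information acquired
under $D_\la$ satisfies $I\le I^*+o(1)$. Under both $D_0$ and $D_\la^*$, we have
$I=I^*+o(1)$.
\end{lem}

Under a logit rule, the Fisher information in the decision is the slope of the
mean decision, divided by $\la$. Small gaps can concentrate this slope, but
they cannot raise its average. Efroimovich's inequality turns a bound on
average Fisher information into a bound on mutual information.

\subsection{Value of delegation}

\begin{thm}[Value of delegation]\label{thm:value}
As $\la\to0$,
\begin{align}
V(\la)&=V(0)-\Big(\frac{\hat w}{2}-\frac{w_0}{6}\Big)\la\log\frac1\la
-C^*\la+o(\la),\label{eq:value}\\
V^{\mathrm{int}}(\la)&=V(0)-\frac{\hat w}{2}\,\la\log\frac1\la
+o\Big(\la\log\frac1\la\Big),\label{eq:valueint}
\end{align}
where
\[
C^*=\int_{x_0}^{\hx}w'\log\frac{\sqrt{k/2\pi}}{g}\de x+\frac{1-p}{2}
+\hat w\log p+\frac{w_0}{3}\Big(1-\log\frac{g_0^3w_0}{\rho_0k_0}\Big),
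\]
and the last term is zero if $w_0=0$. In particular, if $b(\lth)>0$, then no
interval is optimal for sufficiently small $\la>0$.
\end{thm}

In the UQC setting, inattention costs the principal
$(\beta/2)\la\log(1/\la)$ under the best interval and
$(\beta/3)\la\log(1/\la)$ under the best set, to leading order.

Here is the intuition for the coefficients. Inside an interval of discretion,
the agent's errors have order $\la^{1/2}$. So the decisions that suit a given
type have total probability of order $\la^{1/2}$. Now suppose that an endpoint
of the interval is taken with probability of order $\la^{\nu}$, where
$\nu<1/2$. By \eqref{eq:logit}, the endpoint captures the types within distance
$\Delta$ of it, where $k\Delta^2/2\approx(1/2-\nu)\la\log(1/\la)$. The expected
decision moves toward the endpoint by about $gk\Delta^2/2$, and the principal
values this movement at the rate $b$. The effect on her payoff therefore has
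size
\[
w\,(1/2-\nu)\,\la\log(1/\la).
\]
At the cap, $\nu=0$ and the movement is upward. This gives the loss $\hat w/2$.

The principal would like a popular floor, which moves decisions downward.
Raising the floor by $h$ gives it probability of order $h$, but it forces up
the decisions of the lowest types, at a cost of order $h^2$. She can afford
only $h\approx\la^{1/2}$, which is too small to matter. If she keeps the low
point, then the types in the gap round down as well as up, and the cost falls
to order $h^3$. Now she can afford $\nu=1/3$. This gives the gain $w_0/6$. The
proof shows that no other delegation set does better.

\section{Principal's choice of agent}\label{sec:agent}

We first hold the bias fixed and vary the cost of information. In
\citet{BallGao}, no agent is better than a perfectly informed one with the same
bias. The next result, which follows at once from Theorem~\ref{thm:value},
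shows when this conclusion fails for small Shannon costs.

\begin{thm}[Benefiting from inattention]\label{thm:inattention}
If
\begin{equation}\label{eq:three}
B(\lth)f(\lth)>3B(\hat\theta)f(\hat\theta),
\end{equation}
then $V(\la)>V(0)$ for all sufficiently small $\la>0$. If the reverse strict
inequality holds, then $V(\la)<V(0)$ for all sufficiently small $\la>0$. In
every case, $V^{\mathrm{int}}(\la)<V(0)$ for all sufficiently small $\la>0$.
\end{thm}

With constant bias, \eqref{eq:three} reads $f(\lth)>3f(\hat\theta)$. For
example, let $f(\theta)\propto e^{-2\theta}$ on $[0,1]$ and $b(\theta)=0.1$.
Then A1--A3 hold, $\hat\theta\approx0.78$, and
$f(\lth)/f(\hat\theta)\approx4.8$. So if most projects need little funding and
the manager likes to overspend, the firm can gain from his having to work to
tell projects apart. An inattentive manager takes the floor in some states in
which an informed manager would ask for more.

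The gain in Theorem~\ref{thm:inattention} vanishes with $\la$. At larger costs,
inattention can account for nearly the whole value of delegation.

\begin{prop}[Large relative gains]\label{prop:large}
For every $N$, there are a cost $\la>0$ and a decision setting satisfying
A1--A3, with quadratic losses and constant bias, such that
\[
V(\la)-V_\varnothing>N\,(V(0)-V_\varnothing).
\]
\end{prop}

Next we hold the cost fixed and vary the bias. We allow any constant bias
$\beta\in\R$, and we drop A1--A3. Fix $\la>0$ and the state interval. Give the
strictly positive, continuously differentiable densities the $C^1$ topology.
Let $\FF$ be the set of those densities for which delegation to an unbiased
agent is valuable, meaning that $V(\la)>V_\varnothing$.

\begin{thm}[Benefiting from bias, generically]\label{thm:bias}
Assume that losses are quadratic, and fix any $\la>0$. The set $\FF$ is open
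and contains every density with $\Var(\theta)>\la/2$. For each density in an
open and dense subset of $\FF$, there exists $\bar\beta\ne0$ such that the
principal's value is strictly higher with any constant bias strictly between
$0$ and $\bar\beta$ than with no bias.
\end{thm}

Let $D$ be optimal for an unbiased agent, and let $m=\E[Y-\theta]$ be his mean
error. An agent with bias $\beta$ who is offered $D+\beta$ acquires the same
information and takes the decision $Y+\beta$. The principal's payoff changes by
\begin{equation}\label{eq:shift}
-\beta m-\beta^2/2.
\end{equation}
This translation is the one used by \citet{BallGao}. If $m\ne0$, we can take
$\bar\beta=-2m$. The work lies in showing that the \emph{optimal} set has
$m\neq0$. With exogenous information, an unbiased agent would be given full
discretion, and $m$ would be zero for every prior. Here the principal distorts
the decisions in order to influence learning. We show that these distortions
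average to zero only for exceptional priors.

\section{Conclusion}\label{sec:conclusion}

Under Shannon costs, a delegation set determines which decisions are popular,
and popular decisions attract the agent's mistakes. When information is cheap,
this is the leading effect of inattention on the principal's payoff. She keeps
the classical cap and, if the agent is biased in the lowest state, opens a gap
at the bottom to create an opposing attraction. If low states are likely
enough, she does better than she could with an informed agent.

Our characterization is asymptotic. It does not describe the optimal set at
large costs, and it does not exclude decisions above the cap that are taken
with vanishing probability. Theorem~\ref{thm:bias} holds at all costs, but it
does not identify the direction of the helpful bias or settle particular
priors, such as the uniform. Other cost functions, and mechanisms that offer
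lotteries, remain to be studied.

\appendix
\newpage
\section{Proofs}\label{sec:proofs}

Throughout, $\KL$ denotes relative entropy. We use repeatedly that
$I(X;Y)\le\E[\KL(\pi(\cdot\mid X)\,\|\,r)]$ for every distribution $r$, with
equality if $r$ is the distribution of $Y$.

\subsection{Proof of Lemma \ref{lem:agent}}

Let $\pi_q$ denote the rule \eqref{eq:logit} for an arbitrary $q$. For any rule
$\pi$,
\[
\E[d(Y,X)]+\la\E[\KL(\pi\|q)]=-\la\E[\log Z_q(X)]+\la\E[\KL(\pi\|\pi_q)].
\]
Minimizing over $\pi$ and $q$ shows that the optimal rules are the rules
$\pi_q$ for which $q$ maximizes $\E[\log Z_q(X)]$. This objective is concave
and weakly continuous, so a maximizer exists. Its derivative toward the point
mass at $y$ is $R_q(y)-1$. Hence $q$ is a maximizer if and only if $R_q\le1$ on
$D$. Since $R_q$ is continuous and $\int R_q\de q=1$, we then have $R_q=1$ on
$\supp q$. So the distribution of $Y$, which is $R_q\de q$, equals $q$.

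By strict concavity of the logarithm, all maximizers have the same $Z_q$. This
function determines the Laplace transform of $e^{a(y)/\la}q(\mathrm{d}y)$ on an
interval, and hence it determines $q$.

\subsection{Proof of Lemma \ref{lem:exist}}

Both utilities tend to $-\infty$ as $|y|\to\infty$, uniformly in the state. If
$U_\la(D)\ge V_\varnothing-1$, then some $y'\in\supp q$ has
$\max_\theta u_P(y',\theta)\ge V_\varnothing-1$, so $y'$ lies in a fixed compact
set. No $y\in\supp q$ is strictly worse than $y'$ for every type, since
otherwise $R(y')>R(y)=1$. This confines $\supp q$ to a fixed compact interval
$\YY$. Enlarge $\YY$ so that $[x_0,x_1]$ lies in the interior of $\tau(\YY)$.

By Lemma~\ref{lem:agent}, a distribution $q$ on $\YY$ is induced by some
delegation set if and only if $\int|R_q-1|\de q=0$, in which case it is induced
by $\supp q$. If $q_j\to q$ weakly, then $Z_{q_j}$ and $R_{q_j}$ converge
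uniformly. So the set of induced distributions is compact, and the principal's
payoff is continuous on it.

\subsection{Proof of Lemma \ref{lem:rep}}

Let $\Phi(x)=u(y_A(x),x)-\psi(x)$. For $\la>0$, we have
$\Phi(x)=\la\log\int e^{u(y,x)/\la}q(\mathrm{d}y)$. Therefore
\begin{equation}\label{eq:cumulant}
\Phi'=\bar y,\qquad \bar y'(x)=\Var(Y\mid X=x)/\la.
\end{equation}
The log density of $\pi(\cdot\mid x)$ with respect to $q$ is
$(u(y,x)-\Phi(x))/\la$, so $\E[u(Y,X)]=\E[\Phi(X)]+\la I$. For $\la=0$, the
function $\Phi$ is convex, $\Phi'=\bar y$ almost everywhere, and
$\E[u(Y,X)]=\E[\Phi(X)]$. Since $u_P=u-by$, in both cases
\begin{equation}\label{eq:rep0}
\begin{aligned}
U_\la(D)-\la I&=\int_{x_0}^{x_1}(g\Phi-w\Phi')\de x\\
&=w_0\Phi(x_0)+\int_{x_0}^{x_1}\rho\Phi\de x-w(x_1)\Phi(x_1).
\end{aligned}
\end{equation}
On $[\hx,x_1]$, substitute $\rho=-M''$ and integrate by parts twice. Because
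$M$ vanishes at both endpoints,
\[
\int_{\hx}^{x_1}\rho\Phi\de x-w(x_1)\Phi(x_1)
=\gamma\Phi(\hx)-\int_{\hx}^{x_1}M\de\bar y.
\]
This proves \eqref{eq:rep} with some constant, independent of $D$ and $\la$, in
place of $V(0)$. For $\la=0$, the subtracted terms are nonnegative, and they
all vanish at $D_0$. So the constant is $V(0)$.

\subsection{Preliminary estimates}

Through Section~\ref{sec:main}, $\la$ is small and tends to zero along an
arbitrary sequence. Delegation sets are compact subsets of $\YY$. Set
\[
L=\log(1/\la),\qquad s=\la^{1/2}L,\qquad \delta=\la^{1/4},\qquad
\eta=\la^{1/8},\qquad T=\tau(Y).
\]
Thus $T$ is the type for whom the chosen decision is ideal. The letters $c$ and
$C$ denote positive constants that do not depend on $\la$. By \eqref{eq:d},
$d(y,x)$ lies between $c(\tau(y)-x)^2$ and $C(\tau(y)-x)^2$. Moreover,
\begin{equation}\label{eq:quad}
d(y,x)=(1+o(1))\,k(x)(\tau(y)-x)^2/2
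\quad\text{uniformly as }|\tau(y)-x|\to0.
\end{equation}

\begin{lem}[Nearly informed choice]\label{lem:near}
The following hold uniformly over $D$ and $x$.
\begin{enumerate}[label=(\roman*)]
\item $e^{-d(y,x)/\la}/Z(x)\le\la^{-2}$ for all $y\in D$. Hence
$\psi_D\le\psi\le\psi_D+2\la L$ and $\KL(\pi(\cdot\mid x)\|q)\le2L$.
\item $\P(d(Y,x)>\psi_D(x)+4\la L\mid X=x)\le\la^2$.
\item $|U_\la(D)-U_0(D)|\le C\la L$.
\end{enumerate}
\end{lem}

\begin{proof}
The logarithm of the ratio in (i) has derivative $(y-\bar y(x))/\la$ in $x$,
which is bounded by $C/\la$. So on an interval of length $\la$, the ratio is at
least $c$ times its value at $x$. Since $R(y)\le1$, that value is at most
$C/\la\le\la^{-2}$. Together with $Z\le e^{-\psi_D/\la}$, this gives (i). The
probability in (ii) is at most $e^{(\psi(x)-\psi_D(x))/\la-4L}\le\la^2$. Part
(iii) follows from (i) and \eqref{eq:rep0}.
\end{proof}

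Call a family $D=D_\la$ \emph{regular} if $U_\la(D)\ge V(0)-O(\la L)$. By
Lemma~\ref{lem:near}(iii), the constant family $D_0$ is regular. Constants may
now depend on the family. Since $I\le2L$, each subtracted term in
\eqref{eq:rep} is $O(\la L)$ along a regular family. In particular,
\begin{equation}\label{eq:deficit}
\int_{x_0}^{\hx}\psi_D\de x=O(\la L),\qquad
\int_{\hx}^{x_1}M\de\bar y=O(\la L).
\end{equation}

\begin{lem}[The cap]\label{lem:cap}
Along a regular family, let $y_c$ be the largest element of $D$ with
$\tau(y_c)\le\hx+\eta$.
\begin{enumerate}[label=(\roman*)]
\item For $x\in[x_0,\hx+\delta]$, we have $\dist(x,\tau(D))\le2\delta$ and
$\P(|T-x|>C\delta\mid X=x)\le\la^2$.
\item $\E|T-\min(X,\hx)|\le C\delta$.
\item The symmetric difference of $\{Y=y_c\}$ and $\{X>\hx\}$ has probability
$O(\sqrt\eta)$.
\item $Z(\hx)=p\,e^{-d(y_c,\hx)/\la}+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
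(i) If $\dist(x,\tau(D))\ge\delta$ for some $x\in[x_0,\hx]$, then
$\int_{x_0}^{\hx}\psi_D\ge c\delta^3$, contrary to \eqref{eq:deficit}. This
gives the first claim, and Lemma~\ref{lem:near}(ii) gives the second. It also
shows that $y_c$ exists and that $\tau(y_c)\ge\hx-\eta$.

(ii) By concavity, $M\ge c\delta$ on $[\hx+\delta,x_1-\delta]$. By
\eqref{eq:deficit}, $\bar y$ increases by at most $C\la L/\delta\le\delta$ on
this interval. With (i), we get $\bar y(x)\le y_A(\hx)+C\delta$ for all
$x\le x_1-\delta$. For $x\ge\hx$, stochastic dominance and (i) give
$\E[(y_A(\hx)-Y)_+\mid X=x]\le C\delta$. Hence
$\E[|T-\hx|\mid X=x]\le C\delta$ on $[\hx,x_1-\delta]$. Lower types are covered
by (i), and higher types have probability $O(\delta)$.

(iii) By (ii), the event $|T-\min(X,\hx)|>\eta$ has probability at most
$C\delta/\eta=C\eta$. Therefore
\begin{equation}\label{eq:markov}
\P(X>\hx,\ |T-\hx|>\eta)\le C\eta,\qquad
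\P(X\le\hx,\ T\ge\hx-\eta)\le C\eta.
\end{equation}
It remains to bound $\P(A,\,X>\hx)$, where $A=\{T\ge\hx-\eta,\ Y<y_c\}$. Take
$y\in\supp q$ with $y<y_c$, and let $m_y=\E[X\mid Y=y]$. By Jensen's
inequality,
\[
1\ge R(y_c)=\E\big[e^{(u(y_c,X)-u(y,X))/\la}\mid Y=y\big]
\ge e^{(u(y_c,m_y)-u(y,m_y))/\la}.
\]
So type $m_y$ weakly prefers $y$ to $y_c$, which requires
$m_y<\tau(y_c)\le\hx+\eta$. Thus $\E[(X-\hx)\mathbf 1_A]\le\eta$. On $A$, we
have $(\hx-X)_+\le\eta+|T-\min(X,\hx)|$. It follows that
$\E[(X-\hx)_+\mathbf 1_A]\le3\eta$, and hence
\[
\P(A,\,X>\hx)\le\P(\hx<X\le\hx+\sqrt\eta)+3\sqrt\eta=O(\sqrt\eta).
\]

(iv) By (iii), $q(\{y_c\})=p+o(1)$. By (iii) and \eqref{eq:markov}, the other
decisions with $\tau(y)\ge\hx-\eta$ have total probability $o(1)$. The
remaining decisions contribute at most $e^{-c\eta^2/\la}$ to $Z(\hx)$.
\end{proof}

For fixed $\alpha\in(0,1]$, define
\[
Z^\alpha(x)=\int e^{-\alpha d(y,x)/\la}q(\mathrm{d}y),\qquad
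n_\alpha(t,x)=\sqrt{\frac{\alpha k(x)}{2\pi\la}}\;e^{-\alpha d(y_A(t),x)/\la}.
\]
Here $\alpha$ is an index, and $Z^1=Z$. The square root equals
$\sqrt\alpha\,g(x)e^{\ell(x)}$. If $|t-x|\ge s$, then $d\ge c\la L^2$, so
$n_\alpha(t,x)\le\la$. If $|t-x|\le s$, then \eqref{eq:quad} compares
$n_\alpha$ with Gaussian densities. Hence, uniformly in $t$ and $x$,
\begin{equation}\label{eq:laplace}
\int_{x_0}^{x_1}n_\alpha(t,x)\de x\le1+o(1),\qquad
\int_{x-s}^{x+s}n_\alpha(t,x)\de t=1+o(1).
\end{equation}

\begin{lem}[Net loss below the cap]\label{lem:loss}
Fix $\alpha\in(0,1]$ and a continuous function $\varphi>0$ on $[x_0,\hx]$. Let
$K=K_\la$ be measurable subsets of $[x_0,\hx-2\eta]$ whose complements in
$[x_0,\hx]$ have length $o(1/L)$. Along a regular family,
\[
-\int_K\varphi\log Z^\alpha\de x\ge
\int_{x_0}^{\hx}\varphi\,(\ell+\tfrac12\log\alpha)\de x-o(1).
\]
\end{lem}

\begin{proof}
Extend $\varphi/g$ to a positive continuous function on $\tau(\YY)$. We have
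\[
\int_K\varphi\sqrt\alpha\,e^{\ell}Z^\alpha\de x
=\E\Big[\int_K\frac{\varphi(x)}{g(x)}\,n_\alpha(T,x)\de x\Big].
\]
By \eqref{eq:laplace} and the tail bound before it, the inner integral is at
most $(\varphi/g)(T)\,\mathbf 1\{T<\hx-\eta\}+o(1)$. By
Lemma~\ref{lem:cap}(ii) and \eqref{eq:markov}, the expectation is therefore at
most
\[
\E[(\varphi/g)(X)\mathbf 1\{X\le\hx\}]+o(1)=\int_K\varphi\de x+o(1).
\]
Apply $\log z\le z-1$ with $z=\sqrt\alpha\,e^\ell Z^\alpha$ to get
$\int_K\varphi\,(\log Z^\alpha+\ell+\frac12\log\alpha)\le o(1)$. Since
$\ell=O(L)$, the result follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:info}}

We prove the upper bound here. The matching lower bounds for $D_0$ and
$D^*_\la$ are in Lemma~\ref{lem:candidate}. By Lemma~\ref{lem:exist}, we may
replace each set with $\supp q$ and so assume that the family is regular.

We use the following inequality of \citet{Efroimovich}; see \citet[eq.~(3) and
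Theorem~1]{Aras}. Let $X$ have a density $\tilde g$ on $\R$ whose square root
is Lipschitz and compactly supported. Let $Y$ have a conditional density that
is differentiable in $x$, with a score of mean zero and Fisher information
$\mathcal I(x)$. Then
\begin{equation}\label{eq:efro}
I(X;Y)\le-\int\tilde g\log\tilde g
+\frac12\log\frac{\int(\tilde g')^2/\tilde g+\int\tilde g\,\mathcal I}{2\pi e}.
\end{equation}
For the rule \eqref{eq:logit}, the score is $(Y-\bar y(x))/\la$. So
$\mathcal I=\bar y'/\la$ by \eqref{eq:cumulant}.

Fix $N$, and divide $[x_0,\hx]$ into equal intervals $J_1,\dots,J_N$. Let
$\chi_j(x)=\min\{1,\dist(x,\R\setminus J_j)/\eta\}$. Define a label $S$,
independent of $Y$ given $X$, as follows. If $X>\hx$, then $S=\mathrm{top}$.
Otherwise, $S=j$ with probability $\chi_j(X)^2$, and $S=\mathrm{rest}$ with the
remaining probability. Then $\P(S=\mathrm{rest})=O(\eta)$ and
$p_j:=\P(S=j)=\int_{J_j}g+O(\eta)$. By the chain rule, and because $I(S;Y)$ is
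at most the entropy of $S$,
\[
I\le-p\log p-\sum_jp_j\log p_j+I(X;Y\mid S)+o(1).
\]
We bound the contribution of each label to $I(X;Y\mid S)$.

\paragraph{Rest} By Lemma~\ref{lem:near}(i), the contribution is
$O(\eta L)=o(1)$.

\paragraph{Top} Let $r$ put weight $1-1/L$ on $y_c$ and weight $1/L$ on $q$.
The density of $\pi(\cdot\mid x)$ with respect to $r$ is at most $(1-1/L)^{-1}$
at $y_c$ and at most $L\la^{-2}$ elsewhere. By Lemma~\ref{lem:cap}(iii), the
contribution is at most $O(1/L)+O(\sqrt\eta L)=o(1)$.

\paragraph{Label $j$} Apply \eqref{eq:efro} with $\tilde g=g\chi_j^2/p_j$. We
have $\int(\tilde g')^2/\tilde g=O(1/\eta)=o(1/\la)$. By
Lemma~\ref{lem:cap}(i), $\bar y\to y_A$ uniformly on $[x_0,\hx]$. Since
$\bar y'\ge0$,
\[
\int\tilde g\,\bar y'\le\frac{\max_{J_j}g}{p_j}\int_{J_j}\bar y'
\longrightarrow
\kappa_j:=\frac{(\max_{J_j}g)\int_{J_j}k}{\int_{J_j}g}.
\]
Also, $-p_j\log p_j-p_j\int\tilde g\log\tilde g
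=-\int g\chi_j^2\log(g\chi_j^2)\to-\int_{J_j}g\log g$.

\medskip
Summing these bounds, and using $\eta L\to0$, gives
\[
I\le I^*+\frac12\sum_j\int_{J_j}g(x)\log\frac{\kappa_j}{k(x)}\de x+o(1).
\]
The sum does not depend on $\la$. It tends to zero as $N\to\infty$ because $g$
and $k$ are continuous and positive.

\subsection{Payoffs from the candidate sets}

Define
\begin{equation}\label{eq:W}
\begin{aligned}
W&=V(0)+\la I^*-\la\int_{x_0}^{\hx}\rho\ell\de x+\la\gamma\log p\\
&=V(0)-\la\Big[\int_{x_0}^{\hx}w'\ell\de x+\frac{1-p}2+\hat w\log p\Big].
\end{aligned}
\end{equation}
Thus $W=V(0)-(\hat w-w_0)\la L/2+O(\la)$.

\begin{lem}[Candidate sets]\label{lem:candidate}
Let $D=\{y_A(x_0)\}\cup[y_A(x_0+2h),y_A(\hx)]$, where $h=0$ or $h=\e$. Then the
family is regular, $I\ge I^*-o(1)$, and
\[
U_\la(D)\ge W-w_0\psi(x_0)-\rho_0k_0h^3/3-o(\la).
\]
If $h=\e>0$, then $Z(x_0)\ge(1-o(1))g_0\e$. If $h=0$, then
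$\psi(x_0)\le\la L/2+o(\la L)$.
\end{lem}

\begin{proof}
By \eqref{eq:rep} and \eqref{eq:quad},
\[
V(0)-U_0(D)=\int_{x_0}^{\hx}\rho\psi_D\de x=\rho_0k_0h^3/3+o(\la).
\]
So the family is regular by Lemma~\ref{lem:near}(iii). Here $y_c=y_A(\hx)$. We
estimate the terms of \eqref{eq:rep} in turn.

\emph{Net loss.} Let $K=[x_0+2h+s,\hx-2\eta]$. For each $t\in[x_0+2h,\hx]$, the
condition $R(y_A(t))\le1$ reads
\[
\int_{x_0}^{x_1}n_1(t,x)\,e^{\psi(x)/\la-\ell(x)}\de x\le1.
\]
Multiply by a continuous $\varphi(t)>0$ and integrate over $t$. By
\eqref{eq:laplace}, $\int_K\varphi\,e^{\psi/\la-\ell}\le\int_K\varphi+o(1)$.
Since $z\le e^z-1$, we get $\int_K\varphi\,(\psi/\la-\ell)\le o(1)$. Combined
with Lemma~\ref{lem:loss}, this gives
\begin{equation}\label{eq:bulk}
\int_K\varphi\,\psi/\la\de x=\int_{x_0}^{\hx}\varphi\ell\de x+o(1).
\end{equation}
The rest of $[x_0,\hx]$ has length $O(\eta)$, and $\psi\le\psi_D+2\la L$ there.
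Hence
\[
\int_{x_0}^{\hx}\rho\psi\de x\le\la\int_{x_0}^{\hx}\rho\ell\de x
+\rho_0k_0h^3/3+o(\la).
\]

\emph{Information.} Let $\bar d(x)=\E[d(Y,x)\mid X=x]$. For $\alpha<1$,
Jensen's inequality gives
\[
Z^\alpha(x)/Z(x)=\E[e^{(1-\alpha)d(Y,x)/\la}\mid X=x]
\ge e^{(1-\alpha)\bar d(x)/\la}.
\]
Take logarithms, and apply Lemma~\ref{lem:loss} and \eqref{eq:bulk} with
$\varphi=g$:
\[
\int_Kg\,\bar d/\la\de x\le\frac{1-p}{2}\cdot\frac{-\log\alpha}{1-\alpha}+o(1).
\]
As $\alpha$ can be arbitrarily close to $1$, the left side is at most
$(1-p)/2+o(1)$. Now $\KL(\pi(\cdot\mid x)\|q)=(\psi(x)-\bar d(x))/\la$, and $I$
is the mean of this nonnegative quantity. So the types in $K$ contribute at
least $\int_{x_0}^{\hx}g(\ell-\frac12)-o(1)$ to $I$. The event $Y=y_c$ has
probability $1-o(1)$ given $X>\hx$, and probability $p+o(1)$ under $q$. By
convexity of relative entropy and data processing, the types above $\hx$
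contribute at least $-p\log p-o(1)$. Thus $I\ge I^*-o(1)$.

\emph{The cap.} By Lemma~\ref{lem:cap}(iv), $\psi(\hx)=-\la\log p+o(\la)$. Let
$H(x)=-\la\log\pi(\{y_c\}\mid x)$. Then $H\ge0$ and $H'=\bar y-y_c\le0$. By
concavity, $M(x)\le\gamma(x-\hx)$. Integrating by parts,
\[
\int_{\hx}^{x_1}M\de\bar y\le\gamma\int_{\hx}^{x_1}(x-\hx)H''\de x
\le\gamma H(\hx)=\gamma\la\log\frac{Z(\hx)}{q(\{y_c\})}=o(\la).
\]
Substituting these estimates into \eqref{eq:rep} gives the payoff bound.

\emph{The lowest type.} Write $y_0=y_A(x_0)$. Suppose $h=\e>0$, and fix
$\zeta\in(0,1)$. By \eqref{eq:quad}, every type $x\le x_0+(1-\zeta)\e$ prefers
$y_0$ to all other decisions in $D$ by at least $c\zeta\e^2$. For these types,
$Z(x)\le e^{-d(y_0,x)/\la}\big(q(\{y_0\})+e^{-c\zeta\e^2/\la}\big)$. So
$R(y_0)\le1$ implies
\[
G(x_0+(1-\zeta)\e)\le q(\{y_0\})+e^{-c\zeta\e^2/\la}.
\]
The exponential is $o(\e)$, and $\zeta$ is arbitrary. Hence
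$Z(x_0)\ge q(\{y_0\})\ge(1-o(1))g_0\e$.

Suppose $h=0$. Since $R(y_0)\le1$, some $x\in[x_0,x_0+\sqrt\la]$ has
$Z(x)\ge c\sqrt\la$. On this interval,
$|\psi'|=|y_A-\bar y|\le C\sqrt{\la L}$ by Lemma~\ref{lem:near}(ii). So
$\psi(x_0)\le\la L/2+C\la\sqrt L$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:structure} and \ref{thm:value}}
\label{sec:main}

We first show that low decisions can be popular only if a gap lies above them.

\begin{lem}[Popularity requires a gap]\label{lem:gap}
Along a regular family, suppose $Z(x_0)/s\to\infty$. Then $\tau(D)$ has
consecutive points $t_1<t_2$ such that, with $h=(t_2-t_1)/2$,
\[
h=O(\delta),\qquad |t_1-x_0|=o(h),\qquad Z(x_0)\le(1+o(1))g_0h.
\]
\end{lem}

\begin{proof}
Decisions with $|\tau(y)-x_0|>s$ contribute at most $\la$ to $Z(x_0)$. So
$\tau(D)$ has a point within $s$ of $x_0$, and
\begin{equation}\label{eq:low}
Z(x_0)\le\P(T\le x_0+s)+\la.
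\end{equation}
The right side is $O(\delta)$ by Lemma~\ref{lem:cap}(i) and stochastic
dominance. Define $r$ by $G(x_0+r)=Z(x_0)-2\la$, and let $x_*=x_0+r$. Then
$r=(1+o(1))Z(x_0)/g_0$, so $r\to0$ and $r/s\to\infty$.

The probability $\P(T\le x_0+s\mid X=x)$ is nonincreasing in $x$. It is at
least $\la$ at $x_*$, for otherwise $\P(T\le x_0+s)<G(x_*)+\la$, contrary to
\eqref{eq:low}. By Lemma~\ref{lem:near}(ii), some $y\in D$ with
$\tau(y)\le x_0+s$ has $d(y,x_*)\le\psi_D(x_*)+4\la L$. Therefore
\[
\psi_D(x_*)\ge d(y_A(x_0+s),x_*)-4\la L=(1+o(1))k_0r^2/2.
\]
By \eqref{eq:quad}, $\dist(x_*,\tau(D))\ge(1-o(1))r$. Let $t_1$ and $t_2$ be
the nearest points of $\tau(D)$ below and above $x_*$. Then
$x_0-s\le t_1\le x_0+o(r)$ and $h\ge(1-o(1))r$. Lemma~\ref{lem:cap}(i) shows
that $t_2$ exists and that $h=O(\delta)$.
\end{proof}

\paragraph{An upper bound} Consider any regular family. Let
\[
\Gamma=\{x\in[x_0,\hx]:\psi_D(x)>\la L^3\}.
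\]
By \eqref{eq:deficit}, $\Gamma$ has length $O(L^{-2})$. Apply
Lemma~\ref{lem:loss} with $\alpha=1$, $\varphi=\rho$, and
$K=[x_0,\hx-2\eta]\setminus\Gamma$. Since $\psi\ge\psi_D\ge0$,
\[
\int_{x_0}^{\hx}\rho\psi\de x\ge\la\int_{x_0}^{\hx}\rho\ell\de x
+\int_\Gamma\rho\psi_D\de x-o(\la).
\]
Substitute this bound and Lemma~\ref{lem:info} into \eqref{eq:rep}:
\begin{equation}\label{eq:UB}
U_\la(D)\le W+\la w_0\log Z(x_0)-\int_\Gamma\rho\psi_D\de x
+\la\gamma\log\frac{Z(\hx)}{p}+o(\la).
\end{equation}
By Lemma~\ref{lem:cap}(iv), $\log(Z(\hx)/p)\le o(1)$.

\paragraph{The value} Let $W^*=W+\la w_0(\log(g_0\e)-1/3)$, with $W^*=W$ if
$w_0=0$. By \eqref{eq:W}, $W^*$ is the right side of \eqref{eq:value} without
the error term. Since $\rho_0k_0\e^3=\la w_0$, Lemma~\ref{lem:candidate} gives
\[
V(\la)\ge U_\la(D^*_\la)\ge W^*-o(\la).
\]
Now let $D=D_\la$ be minimal sets with $U_\la(D)=V(\la)-o(\la)$. By
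Lemma~\ref{lem:exist}, such sets exist and form a regular family. If $w_0=0$,
then \eqref{eq:UB} gives $U_\la(D)\le W^*+o(\la)$.

Suppose $w_0>0$. Since $U_\la(D)\ge W^*-o(\la)$, the bound \eqref{eq:UB} forces
$Z(x_0)\ge c\e$. So Lemma~\ref{lem:gap} applies. By \eqref{eq:quad}, the
integral of $\rho\psi_D$ over $(t_1,t_2)\cap[x_0,\hx]$ is
$(1+o(1))\rho_0k_0h^3/3$. The part of this integral outside $\Gamma$ is
$O(\delta\la L^3)=o(\la)$. Writing $h=\xi\e$, we obtain from \eqref{eq:UB}
\begin{equation}\label{eq:slack}
\begin{aligned}
U_\la(D)\le W^*&+\la w_0\Big[\log\xi-(1+o(1))\frac{\xi^3}3+\frac13\Big]\\
&-\int_{\Gamma\cap[t_2,\hx]}\rho\psi_D\de x
+\la\gamma\log\frac{Z(\hx)}p+o(\la).
\end{aligned}
\end{equation}
The function $\log\xi-\xi^3/3+1/3$ has its unique maximum, zero, at $\xi=1$,
and it tends to $-\infty$ at both ends of $(0,\infty)$. So each of the three
terms after $W^*$ is at most $o(\la)$. Hence $V(\la)=W^*+o(\la)$ in both cases.
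This proves \eqref{eq:value} and the first claim of
Theorem~\ref{thm:structure}.

\paragraph{The structure} Continue with $w_0>0$. Since
$U_\la(D)\ge W^*-o(\la)$, each of those three terms must be $o(\la)$.

The third term gives $Z(\hx)\to p$. By Lemma~\ref{lem:cap}(iv),
$d(y_c,\hx)=o(\la)$, so $y_c=y_A(\hx)+o(\la^{1/2})$. The rest of part~1 follows
from Lemma~\ref{lem:cap}(iii) and \eqref{eq:markov}.

The first term gives $\xi\to1$. Hence $t_1=x_0+o(\e)$ and $t_2=x_0+2\e+o(\e)$.
By minimality, $\min D$ is not strictly worse than $y_A(t_1)$ for every type.
So the lowest type weakly prefers it to $y_A(t_1)$, and therefore
$\tau(\min D)=x_0+o(\e)$. Next, fix $\zeta>0$, and suppose that along a
subsequence some $x\in[t_2,\hx]$ has $\dist(x,\tau(D))\ge\zeta\e$. Then
$\psi_D\ge c\zeta^2\e^2$ on $[x-\zeta\e/2,x]$, and this interval lies in
$\Gamma\cap[t_2,\hx]$. The integral in \eqref{eq:slack} is then at least
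$c\zeta^3\la$, a contradiction. So every point of $[t_2,\hx]$ is within $o(\e)$
of $\tau(D)$. With part~1, this proves part~2.

Finally, fix $\zeta\in(0,1)$. By Lemma~\ref{lem:near}(ii), type
$x_0+(1-\zeta)\e$ has $T\le t_1$ with probability at least $1-\la^2$, and type
$x_0+(1+\zeta)\e$ has $T\le t_1$ with probability at most $\la^2$. Stochastic
dominance now gives part~3.

\paragraph{Intervals} Lemma~\ref{lem:candidate} with $h=0$ gives
$U_\la(D_0)\ge V(0)-\hat w\la L/2-o(\la L)$. Conversely, take intervals whose
payoffs are within $\la$ of $V^{\mathrm{int}}(\la)$. By Lemma~\ref{lem:exist},
intersecting them with $\YY$ does not change their payoffs. The resulting
family is regular. An interval has no consecutive points, so
Lemma~\ref{lem:gap}, applied along subsequences, gives $Z(x_0)=O(s)$. Then
\eqref{eq:UB} gives
\[
U_\la(D)\le W-w_0\la L/2+o(\la L)=V(0)-\hat w\la L/2+o(\la L).
\]
This proves \eqref{eq:valueint}.

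\subsection{Proof of Proposition \ref{prop:large}}

Let $f(\theta)=e^{-\theta}/(1-e^{-6})$ on $[0,6]$. Then $\E[\theta]<1$, and
A1--A3 hold for every constant bias $\beta\in(0,\E[\theta])$. Define $\omega$
by $e^{\omega/2}=\E[e^\theta]=6/(1-e^{-6})$, so that $0<\omega/2<1.8$. Consider
$D=\{\beta,\beta+\omega\}$. The agent's gain from the higher decision is
$\omega(\theta-\omega/2)$, so his choice probabilities do not depend on
$\beta$.

By Lemma~\ref{lem:agent}, he always takes the lower decision if and only if
\[
\E[e^{(\omega/\la)(\theta-\omega/2)}]\le1.
\]
The left side is strictly convex in $\omega/\la$, and it equals $1$ when
$\omega/\la$ is $0$ or $1$. So the higher decision has probability $q_H>0$ if
$\la<\omega$. Because the solution at $\la=\omega$ is unique, $q_H\to0$ as
$\la\uparrow\omega$. By \eqref{eq:logit}, the posterior density after the
higher decision then converges to $f(\theta)e^{\theta-\omega/2}$, which is
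uniform on $[0,6]$. Fix $\la<\omega$ such that the posterior mean exceeds
$2.9$. Then
\[
U_\la(D)-\E[u_P(\beta,\theta)]
=q_H\,\omega\,\big(\E[\theta\mid Y=\beta+\omega]-\beta-\omega/2\big)
>q_H\,\omega/10.
\]

Now let $\beta\uparrow\E[\theta]$. Then $\E[u_P(\beta,\theta)]\to
V_\varnothing$, so $V(\la)-V_\varnothing$ stays bounded away from zero. On the
other hand, $\hat\theta$ solves
$\E[\theta-\hat\theta\mid\theta\ge\hat\theta]=\beta$, and the left side
decreases strictly from $\E[\theta]$ as $\hat\theta$ increases from $0$. So
$\hat\theta\to0$, the set $D_0$ shrinks to $\{\E[\theta]\}$, and
$V(0)-V_\varnothing\to0$.

\subsection{Proof of Theorem \ref{thm:bias}}

Throughout, the agent is unbiased. Lemmas~\ref{lem:agent} and~\ref{lem:exist}
do not use A1--A3, and the interval $\YY$ can be chosen independently of $f$.
Let $\mathcal B$ be the set of densities in $\FF$ for which some optimal set
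has $m=\E[Y-\theta]=0$. By \eqref{eq:shift}, the conclusion about bias holds on
$\FF\setminus\mathcal B$. We show that $\mathcal B$ is closed and nowhere dense
in $\FF$.

\paragraph{Valuable delegation} Let $D=\{y-h,y+h\}$, where $y$ solves
$\E[\tanh(h(\theta-y)/\la)]=0$. By Lemma~\ref{lem:agent}, each decision has
probability $1/2$, and $\E[Y\mid\theta]=y+h\tanh(h(\theta-y)/\la)$. As $h\to0$,
we have $y=\E[\theta]+O(h^2)$, and
\[
U_\la(D)=V_\varnothing+h^2\big(\Var(\theta)/\la-1/2\big)+O(h^4).
\]
So $f\in\FF$ if $\Var(\theta)>\la/2$.

\paragraph{Openness} For fixed $D$, the agent's unique solution is continuous
in $f$ by the maximum theorem. So the value is lower semicontinuous in $f$, and
$\FF$ is open. Let $f_j\in\mathcal B$ converge to $f\in\FF$, and let $q_j$ be
induced by optimal sets with $m=0$. Pass to a weak limit $q$. As in the proof
of Lemma~\ref{lem:exist}, $q$ is induced by $\supp q$ under $f$, and the
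payoffs and mean errors converge. By lower semicontinuity, $\supp q$ is optimal
under $f$. Hence $f\in\mathcal B$.

\paragraph{First-order conditions} Fix $f\in\FF$ and a minimal optimal set. The
function $R$ is real analytic and vanishes at infinity, so $\{R=1\}$ is finite
\citep[as in][]{Jung}. Thus the set consists of points $y_1<\dots<y_n$, and
$n\ge2$ because $f\in\FF$.

Parameterize logit rules on $n$ points by $(y,v)$, with $v_n=0$:
\[
\pi_i(\theta)=\frac{e^{v_i+\theta y_i/\la}}{\sum_je^{v_j+\theta y_j/\la}},
\qquad
q_i=\frac{e^{v_i+y_i^2/(2\la)}}{\sum_je^{v_j+y_j^2/(2\la)}}.
\]
By Lemma~\ref{lem:agent}, the set $\{y_1,\dots,y_n\}$ induces this rule if and
only if $\int\pi_if=q_i$ for all $i<n$. Write $\E_\pi$ and $\Cov_\pi$ for
moments over the index $i$ under $\pi(\theta)$. For any vector $z$,
\begin{equation}\label{eq:facts}
\frac{\mathrm d}{\mathrm d\theta}\E_\pi[z]=\frac{\Cov_\pi(z,y)}{\la},
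\qquad
\E_\pi[z]\text{ is constant in }\theta\iff z_1=\dots=z_n.
\end{equation}
The equivalence holds because distinct exponentials are linearly independent.

At a feasible point, the Jacobian of the constraints with respect to $v$ is
minus the covariance matrix of $(\pi_1(\theta),\dots,\pi_{n-1}(\theta))$ under
$f$. By \eqref{eq:facts}, this matrix is nonsingular. So there are Lagrange
multipliers $\mu_1,\dots,\mu_{n-1}$. Set $\mu_n=0$. The vector
$\sigma=(y,v,\mu)$ lies in an open set $\Omega_n\subset\R^{3n-2}$ and satisfies
\begin{equation}\label{eq:FOC}
\int\nabla_\sigma\Lambda(\theta,\sigma)f(\theta)\de\theta=0,
\end{equation}
where
\[
\Lambda(\theta,\sigma)=\sum_i\pi_i(\theta)\big(\theta y_i-y_i^2/2+\mu_i\big)
-\sum_i\mu_iq_i.
\]
Raising every $y_i$ by the same amount leaves $\pi$ unchanged. In this
direction, \eqref{eq:FOC} says that $m=-\Cov_q(\mu,y)/\la$. So if $m=0$, then
$\sigma$ belongs to
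\[
\Sigma_n=\{\sigma\in\Omega_n:\Cov_q(\mu,y)=0\}.
\]
This set does not depend on $f$. It is a smooth manifold of dimension $3n-3$,
because the derivative of the covariance in $\mu_1$ is
$q_1(y_1-\sum_iq_iy_i)<0$.

\paragraph{Linear independence} We claim that no nonzero directional derivative
of $\Lambda$ in $\sigma$ is constant in $\theta$. Take a direction
$(\dot y,\dot v,\dot\mu)$ with $\dot v_n=\dot\mu_n=0$, and let
$\nu_i=\mu_i-y_i^2/2$. Up to a constant, the derivative is
\[
\Cov_\pi(\dot v+\theta\dot y/\la,\ \theta y+\nu)
+\E_\pi[(\theta-y)\dot y+\dot\mu].
\]
Suppose that this equals a constant on $[\lth,\uth]$, and hence, by
analyticity, on $\R$. Subtract the constant and multiply by the square of the
denominator of $\pi$. The result has the form $\theta^2E_2+\theta E_1+E_0$,
where each $E_j$ is a linear combination of real exponentials in $\theta$. The
functions $\theta^je^{r\theta}$ are linearly independent, so each $E_j$
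vanishes.

From $E_2=0$, we get $\Cov_\pi(\dot y,y)=0$. By \eqref{eq:facts}, all $\dot y_i$
equal some number $t$. Then $E_1=0$ gives $\Cov_\pi(\dot v,y)=-t$. So the
bounded function $\E_\pi[\dot v]$ is affine on $\R$, which forces $t=0$ and
$\dot v=0$. Finally, $E_0=0$ says that $\E_\pi[\dot\mu]$ is constant, so
$\dot\mu=0$. This proves the claim.

\paragraph{Density} By the claim, for each $\sigma\in\Sigma_n$ there are $C^1$
functions $\phi_1,\dots,\phi_{3n-2}$, each with integral zero, such that the
matrix
\[
A(\sigma)=\Big(\int\partial_{\sigma_j}\Lambda(\theta,\sigma)\,\phi_l(\theta)
\de\theta\Big)_{j,l}
\]
is invertible. The same functions work in a neighborhood of $\sigma$. Cover
$\Sigma_n$ with countably many compact subsets $Q$, each contained in one such
neighborhood. Let $\mathcal B_Q$ be the set of densities that satisfy
\eqref{eq:FOC} for some $\sigma\in Q$. This set is closed.

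Fix a density $f$. For small $z\in\R^{3n-2}$, the density $f+\sum_lz_l\phi_l$
lies in $\mathcal B_Q$ if and only if
\[
z=-A(\sigma)^{-1}\int\nabla_\sigma\Lambda(\theta,\sigma)f(\theta)\de\theta
\quad\text{for some }\sigma\in Q.
\]
These vectors $z$ lie in a smooth image of a manifold of dimension $3n-3$, so
they have Lebesgue measure zero. Hence $\mathcal B_Q$ has empty interior. The
countably many sets $\mathcal B_Q$, over all $n\ge2$, cover $\mathcal B$. The
set $\FF$ is open in the complete metric space of $C^1$ functions with integral
one. By Baire's theorem, $\FF\setminus\mathcal B$ is dense in $\FF$.

\newpage
\end{document}
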